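\documentclass[12pt,pre,aps,preprint]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}

\begin{document}

\title{The Ground-State Reformulation and Torquato's Quantizer Bound\\
via Random Translates of One Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Torquato expressed the covering and quantizer problems in $\mathbb{R}^d$ as ground-state problems. From this he derived an upper bound on the minimal quantizer error in terms of the density $\phi$ of a sphere packing. His derivation assumes an inequality on the voids of the packing at all radii, which must be checked model by model. We recover the reformulation from one binomial identity and prove the bound without that assumption, for every $d$ and every attainable $\phi$. For $d\ge 18$, we superpose about $1/(2\phi)$ random translates of a nearly densest packing. This reduces the problem to a Beta integral, Blichfeldt's inequality and classical lower bounds on the packing density. For $d\le 17$, the bound follows by comparison with published errors of known lattices and published upper bounds on the packing density.
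\end{abstract}

\maketitle

\section{Introduction}

Many optimization problems in discrete geometry can be read as searches for the lowest energy of a system of particles. Torquato \cite{To10} gave such a reading of the covering and quantizer problems. The energy is the {\it void exclusion probability} $E_V(R)$, the fraction of space left uncovered by spheres of radius $R$ centered at the points. The $m$-body interaction is, up to sign, the volume common to $m$ such spheres.

The main quantitative result of Ref.~\cite{To10} is a bound ${\cal G}_{min}\le T_d(\phi)$ on the minimal quantizer error, where $\phi$ is a packing density. It sharpens the bound of Zador \cite{Za82}. Agrell and Allen \cite{Ag23} use it, at the best known densities, as a benchmark for $d\le 48$. Ordentlich \cite{Or25} has studied the same void function for random lattices.

The derivation in Ref.~\cite{To10} has two parts. The first is a short integration, valid when a conditional nearest-neighbor function of the packing is at least $1/(1-\phi)$ beyond the sphere radius. The second is to check the resulting estimate on $E_V$ for actual packings. This draws on the exact pair correlation function of the ``ghost'' random sequential addition (RSA) packing, for which $\phi=2^{-d}$, and on the coordination data of the densest known lattices for $d\le 24$. The difficulty lies in this second part, which is not completed there (see Sec.~\ref{background}).

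We remove the second part by changing the quantizer. Instead of the packing itself, we use a union of $k$ independent random translates of it. This replaces $E_V$ by $E_V^k$, so large voids become negligible, and only radii close to the sphere radius need an estimate. Near that radius, one elementary estimate covers all packings at once. No correlation functions, conditional functions or coordination numbers enter, and the bound follows for every attainable density. The argument applies for $d\ge18$. For $d\le17$, known lattices already lie below the bound, and we quote their published errors.

Random translates are a classical device, used for coverings by Rogers \cite{Ro57}. Our overlap estimate adapts the methods of Blichfeldt \cite{Bl29} and Rankin \cite{Ra55}. We know of no earlier use of these ideas for Torquato's bound, and of no earlier unconditional proof of it.

Section~\ref{def} fixes the notation, and Sec.~\ref{background} states the results. Section~\ref{reform} proves the reformulation. Section~\ref{near} gives two facts about $E_V$, from which Sec.~\ref{results} derives the bound. Section~\ref{conc} discusses what has and has not been simplified.

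\section{Definitions and Preliminaries}
\label{def}

Throughout, $n=d/2$, $s=2/d$, $x_+=\max(x,0)$, and $\omega_d=\pi^n/\Gamma(1+n)$ is the volume of the unit ball. We also set
\begin{equation}
L_d=\frac{1}{d\,\omega_d^{\,s}}=\frac{\Gamma(1+d/2)^{2/d}}{d\pi}.
\end{equation}

Consider a statistically homogeneous point process of number density $\rho$. A periodic configuration is made into such a process by a uniform random translation. Let $X$ be the distance from the origin to the nearest point. The void exclusion probability and the scaled quantizer error are
\begin{equation}
E_V(R)=\Pr(X>R),\qquad {\cal G}=\frac{\rho^{s}}{d}\langle X^2\rangle .
\end{equation}
For a periodic configuration, $\cal G$ is the usual normalized second moment of the Voronoi cells. The infimum of $\cal G$ is denoted by ${\cal G}_{min}$. All quantizers constructed below are periodic.

Let $\phi_{max}$ be the maximal packing density. A packing of unit-radius spheres is {\it saturated} if every point of space is within distance 2 of a center. Periodic packings have densities arbitrarily close to $\phi_{max}$ \cite{Co03}, and each can be saturated by adding finitely many spheres per fundamental cell.

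For $d\ge18$ we use three further published facts.
\begin{itemize}
\item[(F1)] For $18\le d\le40$, the laminated lattice $\Lambda_d$ with minimal distance 2 has determinant at most 192 \cite{Co82,Co93}. Hence $\phi_{max}\ge\omega_d/\sqrt{192}>\omega_d/14$.
\item[(F2)] For $d\ge2$, $\phi_{max}\ge 2(d-1)2^{-d}$ \cite{Ba92}.
\item[(F3)] For $k>0$ and $0<s<1$, $\Gamma(k+1+s)/\Gamma(k+1)\ge[k+(1+s)/2]^s$ \cite{Ke83}.
\end{itemize}

\section{Problem Statements and Background}
\label{background}

\subsection{Covering and Quantizer Problems as Ground States}

Let $N$ be the number of points in the closed ball $B_R$ of radius $R$ about the origin, and put $U_m(R)=\langle\binom{N}{m}\rangle$. When the correlation functions $g_m$ exist, their definition gives $U_m=(\rho^m/m!)\int_{B_R^m}g_m$.

\medskip
\noindent{\bf Theorem 1} (Torquato's reformulation){\bf :} {\sl Consider a statistically homogeneous point process with $\rho=1$.

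(i) If $\langle 2^N\rangle<\infty$, then
\begin{equation}
E_V(R)=1+\sum_{m\ge1}(-1)^mU_m(R).
\label{series}
\end{equation}
Whenever they are finite, the partial sums are alternately upper and lower bounds on $E_V(R)$. The series terminates for packings and for periodic configurations. In the periodic case, $U_m(R)$ is the sum, per unit volume, of the intersection volumes of all sets of $m$ spheres of radius $R$ centered at the points.

(ii) The spheres of radius $R$ cover $\mathbb{R}^d$ almost surely if and only if $E_V(R)=0$.

(iii) The quantizer error is}
\begin{equation}
{\cal G}=\frac1d\int_0^\infty E_V(\sqrt t)\,dt=\frac2d\int_0^\infty R\,E_V(R)\,dR .
\label{G}
\end{equation}

Thus the optimal coverings are the zero-energy ground states of the many-body energy (\ref{series}) at the least $R$ that admits one. The optimal quantizers are the ground states of its integral (\ref{G}).

\subsection{The Sphere-Packing Bound on the Quantizer Error}

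In the variable $v=\omega_dR^d$, relation (\ref{G}) reads ${\cal G}=L_d\int_0^\infty sv^{s-1}E_V\,dv$. For $0\le\phi<1$, define
\begin{equation}
e_\phi(v)=\begin{cases}1-v,&0\le v\le\phi,\\ (1-\phi)\,e^{-(v-\phi)/(1-\phi)},&v\ge\phi,\end{cases}
\qquad
T_d(\phi)=L_d\int_0^\infty sv^{s-1}e_\phi(v)\,dv .
\end{equation}
For $\phi=1$, take $e_1(v)=(1-v)_+$. Evaluating the integral gives the expression of Ref.~\cite{To10}:
\begin{equation}
T_d(\phi)=L_d\left[\phi^s\,\frac{d+2(1-\phi)}{d+2}
+s(1-\phi)^{1+s}e^{\phi/(1-\phi)}\,\Gamma\!\left(s,\frac{\phi}{1-\phi}\right)\right],
\end{equation}
where $\Gamma(s,x)=\int_x^\infty t^{s-1}e^{-t}dt$. The Poisson process has $E_V=e_0$, which yields Zador's upper bound $Z_d=T_d(0)=L_d\Gamma(1+s)$.

\medskip
\noindent{\bf Theorem 2:} {\sl For every $d\ge1$ and every $0\le\phi\le\phi_{max}$,
\begin{equation}
{\cal G}_{min}\le T_d(\phi).
\label{main}
\end{equation}
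For $d\ge8$, the stronger bound ${\cal G}_{min}\le(1-\phi_{max})^{2/d}Z_d$ holds.}
\medskip

Torquato obtains (\ref{main}) when some packing of density $\phi$ satisfies $-dE_V/dv\ge E_V/(1-\phi)$ for all $v\ge\phi$, since then $E_V\le e_\phi$. He also asserts it for ghost RSA and for the densest known lattices with $d\le24$. Theorem 2 contains all of these cases.

The arguments given for the last two cases do not settle large radii. For ghost RSA, the partial sum $1-v+U_2$ is said to lie below $e_\phi$. However, $\langle N^2\rangle\ge v^2$ makes this sum at least $(v-1)(v-2)/2$, which is unbounded. For lattices with sphere diameter $D$, the formula displayed for $E_V$ holds up to $R=D/\sqrt3$. At that radius the Leech lattice covers less than 7\% of space, and no estimate for the rest is written out.

\section{Reformulation of the Covering and Quantizer Problems}
\label{reform}

Theorem 1 is the classical inclusion-exclusion principle, applied at a single point. By Pascal's rule,
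\begin{equation}
\sum_{m=0}^{\ell}(-1)^m\binom Nm=
\begin{cases}1,&N=0,\\ (-1)^\ell\binom{N-1}{\ell},&N\ge1.\end{cases}
\end{equation}
Since $E_V(R)=\Pr(N=0)$, averaging gives the alternating bounds. The sums are dominated by $2^N$, so letting $\ell\to\infty$ gives (\ref{series}). For packings and periodic configurations, $N$ is bounded. Moreover, $\binom Nm$ counts the sets of $m$ spheres whose intersection contains the origin. Its average over translations is therefore the sum of these intersection volumes per unit volume. This proves (i).

If $E_V(R)=0$, then almost surely every rational point is covered. The covered set is closed, so it is all of $\mathbb{R}^d$. The converse is immediate, which proves (ii). Part (iii) is the identity $\langle X^2\rangle=\int_0^\infty\Pr(X^2>t)\,dt$. \hfill$\square$

\section{Nearest-Neighbor Functions}
\label{near}

In this section, $P$ is a periodic packing of unit-radius spheres with density $\phi$ in dimension $d\ge2$. We write $E(t)=E_V(\sqrt t)$, so that $E(t)=1-\phi t^n$ for $0\le t\le1$.

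\subsection{Random Translates}

Translate $P$ by $k$ independent vectors, each uniform in a fundamental cell. The union of the translates is periodic and almost surely has number density $k\phi/\omega_d$. By independence, a given point is farther than $\sqrt t$ from the union with probability $E(t)^k$. Some choice of the translations does at least as well as the average, and hence
\begin{equation}
{\cal G}_{min}\le L_d\,(k\phi)^s\int_0^\infty E(t)^k\,dt\qquad(k=1,2,\ldots).
\label{super}
\end{equation}

\subsection{Overlap of Slightly Enlarged Spheres}

Any $m$ centers ${\bf p}_i$ and any point $\bf x$ satisfy
\[
m\sum_i|{\bf x}-{\bf p}_i|^2\ge\sum_{i<j}|{\bf p}_i-{\bf p}_j|^2\ge2m(m-1).
\]
Applied to the centers within distance $\sqrt2$ of $\bf x$, this gives Blichfeldt's inequality \cite{Bl29},
\begin{equation}
\sum_{{\bf p}\in P}\left(2-|{\bf x}-{\bf p}|^2\right)_+\le2 .
\label{blich}
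\end{equation}
Averaging (\ref{blich}) over space gives his density bound,
\begin{equation}
\phi\le(n+1)2^{-n}.
\label{density}
\end{equation}
Averaging it over a sphere instead controls the overlaps.

\medskip
\noindent{\bf Lemma 1:} {\sl For $1\le t\le3/2$,}
\begin{equation}
E(t)\le1-\phi t^n+0.62\,n\phi\,(2t-2)^n .
\end{equation}

\noindent{\it Proof.} The covered region is the union of the balls of radius $\sqrt t$, each cut down to its own Voronoi cell. It suffices to show that each ball loses a volume of at most $0.31\,d\,\omega_d(2t-2)^n$.

Put its center at the origin. Another center $\bf p$, with $|{\bf p}|=2h$ and $1\le h<\sqrt t$, cuts off a cap of volume
\begin{equation}
\omega_{d-1}\int_h^{\sqrt t}(t-z^2)^{\frac{d-1}2}dz
\le\frac{\omega_{d-1}}{d+1}(t-h^2)^{\frac{d+1}2}
\le(t-1)^{\frac{d+1}2}\,w({\bf p}),
\label{cap}
\end{equation}
where $w({\bf p})=\omega_{d-1}(2-h^2)^{(d+1)/2}/(d+1)$. The first step inserts a factor $z\ge1$ into the integrand. The second uses $(t-1)(2-h^2)-(t-h^2)=(2-t)(h^2-1)\ge0$.

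Now let $|{\bf x}|=\sqrt2$, and let $z$ be the component of $\bf x$ along $\bf p$. For $h\le z\le\sqrt2$ we have $z(z+h)\le(2+\sqrt2)h$, and so
\[
2-|{\bf x}-{\bf p}|^2=4h(z-h)\ge\frac{4z(z^2-h^2)}{2+\sqrt2}.
\]
The area element of this sphere is $\sqrt2\,(d-1)\omega_{d-1}(2-z^2)^{(d-3)/2}dz$, and
\[
\int_h^{\sqrt2}z(z^2-h^2)(2-z^2)^{\frac{d-3}2}dz=\frac{2(2-h^2)^{\frac{d+1}2}}{(d-1)(d+1)} .
\]
The term of (\ref{blich}) belonging to $\bf p$ therefore has integral at least $8w({\bf p})/(1+\sqrt2)$ over the sphere. The sphere has area $d\omega_d2^{(d-1)/2}$, so (\ref{blich}) gives
\[
\sum_{\bf p}w({\bf p})\le\frac{1+\sqrt2}{8}\,d\,\omega_d\,2^{\frac{d+1}2}<0.31\,d\,\omega_d\,2^{\frac{d+1}2}.
\]
Summing (\ref{cap}) and using $2t-2\le1$ completes the proof. \hfill$\square$

\section{Results for the Quantizer Problem}
\label{results}

For $\phi<1$ we have $e_\phi(v)=\exp[-\int_0^v du/(1-\min(u,\phi))]$. Hence $T_d$ is nonincreasing in $\phi$. The same formula gives $e_\phi(v)\ge e^{-v/(1-\phi)}$, and therefore
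\begin{equation}
T_d(\phi)\ge(1-\phi)^sZ_d .
\label{Ta}
\end{equation}
It is thus enough to prove Theorem 2 at $\phi=\phi_{max}$, and for $d\ge8$ its second assertion implies the first.

\subsection{Upper Bounds for $d\ge18$}

If enlarged spheres never overlapped, (\ref{super}) would be a Beta integral, smaller than $Z_d$ by a factor of about $1-s(1+s)/(2k)$. The factor we need is about $1-s\phi$. Taking $k\approx1/(2\phi)$ leaves a margin of about $s^2\phi$, and we now show that this margin pays for the overlaps.

\medskip
\noindent{\bf Lemma 2:} {\sl Let $d\ge18$. If a saturated periodic packing has density $\phi\ge720\,n^26^{-n}$, then ${\cal G}_{min}\le(1-\phi)^sZ_d$.}
\medskip

\noindent{\it Proof.} Here $n\ge9$, $s\le1/9$, and $\phi\le10/512$ by (\ref{density}). Choose the integer $k$ with
\begin{equation}
2k+1\le1/\phi<2k+3 .
\label{k}
\end{equation}
Then $0.4707<k\phi<1/2$. We use the Beta integral
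\begin{equation}
\int_0^\infty t^{jn}(1-ct^n)_+^m\,dt=s\,c^{-j-s}\,\frac{\Gamma(j+s)\,m!}{\Gamma(m+1+j+s)} .
\label{beta}
\end{equation}
In particular, the integral in (\ref{super}) without overlaps would be
\[
M=\int_0^\infty(1-\phi t^n)_+^k\,dt=\phi^{-s}\,\frac{\Gamma(1+s)\,k!}{\Gamma(k+1+s)} .
\]
The two integrands agree for $t\le1$. We bound the excess on the remaining two ranges.

\smallskip
{\it The range $1\le t\le3/2$.} Lemma 1 gives $E\le a+b$, where $a=1-\phi t^n$ and $b=0.62\,n\phi(2t-2)^n$. Note that $a>0$, since $\phi t^n\le(n+1)(3/4)^n<1$. We have $2t-2\le2t/3$ and $0.62\,n(2/3)^n<0.15$. Also $2t-2\le t^5/6$, because $(2t-2)/t^5$ has its maximum $0.16384$ at $t=5/4$. These facts give
\[
b\le0.15\,\phi t^n,\qquad b\le0.62\,n\phi\,6^{-n}t^{5n}.
\]
Consequently,
\[
E^k-a^k\le kb(a+b)^{k-1}\le0.62\,nk\phi\,6^{-n}\,t^{5n}(1-0.85\,\phi t^n)^{k-1}.
\]
By (\ref{beta}), the integral of the right side over this range is at most
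\[
6^{-n}M\cdot\frac{0.62}{0.85^{5+s}}\prod_{j=1}^4\frac{j+s}{\phi\,(k+j+s)}\le700\cdot6^{-n}M .
\]
Here we used $0.85^{-5-s}<2.3$ and $\prod_j(j+s)<30.1$, together with $\prod_j(k+j+s)\ge(k+3/2)^4>(2\phi)^{-4}$.

\smallskip
{\it The range $t\ge3/2$.} The function $E$ is nonincreasing, and saturation makes it vanish for $t\ge4$. This range therefore contributes at most
\[
\tfrac52\left[1-0.85\,\phi\,(3/2)^n\right]^k\le\tfrac52\,e^{-0.4(3/2)^n}\le6\cdot6^{-n}.
\]
The last inequality holds at $n=9$, and it persists because $0.4(3/2)^n-n\ln6$ is increasing for $n\ge9$.

\smallskip
{\it Conclusion.} Put $A=\Gamma(1+s)(1-\phi)^s$, so that $A>0.88\times0.98>6/7$. By (F3) and (\ref{k}),
\[
(k\phi)^sM\le\Gamma(1+s)\left(\frac{2k}{2k+1+s}\right)^s\le\frac{A}{(1+s\phi)^s}\le A\,(1-0.99\,s^2\phi).
\]
The last step is $(1-y)^s\le1-sy$ with $y=s\phi/(1+s\phi)$. Inserting the three estimates into (\ref{super}) yields
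\[
{\cal G}_{min}\le L_dA\left[1-0.99\,s^2\phi+707\cdot6^{-n}\right].
\]
Since $s^2\phi\ge720\cdot6^{-n}$, the bracket is less than 1. \hfill$\square$
\medskip

It remains to check that $\phi_{max}>720\,n^26^{-n}$ for all $d\ge18$.

For $d\ge41$, fact (F2) reduces this to $(3/2)^{d/2}>90d^2/(d-1)$. At $d=41$ the left side exceeds 4000 and the right side is below 3800. The ratio of the two sides increases with $d$ from there on.

For $18\le d\le40$, fact (F1) reduces it to
\[
f(n)\equiv\frac{(6\pi)^n}{n^2\,\Gamma(n+1)}\ge10080\qquad(9\le n\le20).
\]
We have $f(9)>10200$ and $f(20)>32000$. This suffices because $\ln f$ is concave: $(\ln f)''<2/n^2-1/(n+1)<0$.

Applying Lemma 2 to saturated periodic packings whose densities tend to $\phi_{max}$ proves Theorem 2 for $d\ge18$.

\subsection{Upper Bounds for $d\le17$}

For $d=1$, we have $T_1(\phi)\ge T_1(1)=1/12$, which is the error of $\mathbb{Z}$.

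For $2\le d\le17$, it suffices to name a lattice with ${\cal G}\le T_d(\bar\phi)$ for some $\bar\phi\ge\phi_{max}$. For $d\ge8$ we bound $T_d$ from below by (\ref{Ta}). For $d\le7$ we use
\begin{align}
\frac{T_d(\phi)}{L_d}&=\frac{\phi^{1+s}}{1+s}+(1-\phi)\int_0^\infty[\phi+(1-\phi)u]^se^{-u}du\nonumber\\
&\ge\frac{\phi^{1+s}}{1+s}+(1-\phi)\left[\phi+(1-\phi)\Gamma(1+s)\right].
\label{Tb}
\end{align}
The equality is an integration by parts, and the inequality is the concavity of $x^s$ for $s\le1$.

Table~\ref{low} makes the comparison, using the following published inputs.
\begin{itemize}
\item The values $\bar\phi$ come from the optimal densities $\pi/\sqrt{12}$ and $\pi/\sqrt{18}$ for $d=2,3$ \cite{Co93,Ha05}, from Rogers's bound for $d=4,5$ \cite{Ro58,Co93}, and from (\ref{density}) for $d\ge6$.
\item The errors are exactly known. They are taken from Ref.~\cite{Co93} for $d\le8$, Ref.~\cite{Du09} for $d=10,12$, Ref.~\cite{Po24} for $d=14$, and Ref.~\cite{Po23} for $d=16$.
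\item For odd $d\ge9$ we use the product of the preceding lattice $\Lambda$ with a suitably scaled copy of $\mathbb{Z}$. Its error is $[{\cal G}(\Lambda)^{d-1}/12]^{1/d}$ \cite{Ag23}.
\end{itemize}
In every row the third column is at most the fifth. This completes the proof of Theorem 2. \hfill$\square$

\begin{table}[htbp]
\caption{Errors of known lattices, rounded up, and lower bounds on $T_d(\bar\phi)$, rounded down. The last column uses (\ref{Tb}) for $d\le7$ and (\ref{Ta}) for $d\ge8$. The 14-dimensional lattice of Ref.~\cite{Po24} is denoted by $Q_{14}$.}
\label{low}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & Quantizer & Error, $\cal G$ & Density bound, $\bar\phi$ & Lower bound on $T_d(\bar\phi)$\\ \hline
2 & $A_2$ & 0.0802 & 0.907 & 0.0802\\
3 & $A_3^*$ & 0.0786 & 0.741 & 0.0790\\
4 & $D_4$ & 0.0767 & 0.650 & 0.0771\\
5 & $D_5^*$ & 0.0757 & 0.530 & 0.0760\\
6 & $E_6^*$ & 0.0743 & 0.500 & 0.0743\\
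7 & $E_7^*$ & 0.0732 & 0.398 & 0.0736\\
8 & $E_8$ & 0.0717 & 0.313 & 0.0726\\
9 & $E_8\times\mathbb{Z}$ & 0.0729 & 0.244 & 0.0730\\
10 & $D_{10}^+$ & 0.0709 & 0.188 & 0.0730\\
11 & $D_{10}^+\times\mathbb{Z}$ & 0.0719 & 0.144 & 0.0727\\
12 & $K_{12}$ & 0.0701 & 0.110 & 0.0722\\
13 & $K_{12}\times\mathbb{Z}$ & 0.0711 & 0.083 & 0.0717\\
14 & $Q_{14}$ & 0.0693 & 0.063 & 0.0712\\
15 & $Q_{14}\times\mathbb{Z}$ & 0.0702 & 0.047 & 0.0707\\
16 & $\Lambda_{16}$ & 0.0683 & 0.036 & 0.0702\\
17 & $\Lambda_{16}\times\mathbb{Z}$ & 0.0692 & 0.027 & 0.0697\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks and Discussion}
\label{conc}

We have shown that Torquato's bound holds at every attainable packing density in every dimension. The simplification comes from (\ref{super}). A dense packing need not be shown to be a good quantizer itself, so the distribution of its large voids never has to be studied.

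Three limits to this simplification should be stated. First, Theorem 1 was already elementary, and Sec.~\ref{reform} only condenses it. Second, if Torquato's hypothesis on the voids is granted, his integration is shorter than our proof. What we replace is the hypothesis together with its model-by-model verification. Third, for $d\le17$ we rely on published constants. The errors for $d=10,12,14,16$ and the optimal density for $d=3$ were established with computers.

We neither use nor claim the other statements of Ref.~\cite{To10} on saturated packings, namely its two lemmas and its numerical estimates for RSA. Its Lemma 1 does not hold as stated: it would bound the density of the Leech lattice packing, which is saturated, by $1.4\times10^{-5}$, whereas that density is about $1.9\times10^{-3}$.

Finally, our quantizers for $d\ge18$ are periodic but are generally not lattices. The argument therefore does not settle the conjecture of Agrell and Allen \cite{Ag23} that some lattice satisfies Torquato's bound in every dimension.

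\begin{thebibliography}{30}
\bibitem{To10} S. Torquato, Phys. Rev. E {\bf 82}, 056109 (2010); arXiv:1009.1443.
\bibitem{Za82} P. L. Zador, IEEE Trans. Inf. Theory {\bf 28}, 139 (1982).
\bibitem{Ag23} E. Agrell and B. Allen, {\it On the best lattice quantizers}, IEEE Trans. Inf. Theory (2023); arXiv:2202.09605.
\bibitem{Or25} O. Ordentlich, {\it The Voronoi spherical CDF for lattices and linear codes: new bounds for quantization and coding}, arXiv:2506.19791.
\bibitem{Ro57} C. A. Rogers, Mathematika {\bf 4}, 1 (1957).
\bibitem{Bl29} H. F. Blichfeldt, Math. Ann. {\bf 101}, 605 (1929).
\bibitem{Ra55} R. A. Rankin, Proc. Glasgow Math. Assoc. {\bf 2}, 139 (1955).
\bibitem{Co03} H. Cohn and N. Elkies, Ann. Math. {\bf 157}, 689 (2003), Appendix A.
\bibitem{Co82} J. H. Conway and N. J. A. Sloane, Ann. Math. {\bf 116}, 593 (1982).
\bibitem{Co93} J. H. Conway and N. J. A. Sloane, {\it Sphere Packings, Lattices and Groups}, 3rd ed. (Springer, New York, 1999), Chaps. 1, 2, 6 and 21.
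\bibitem{Ba92} K. Ball, Int. Math. Res. Notices {\bf 1992}, 217 (1992).
\bibitem{Ke83} D. Kershaw, Math. Comp. {\bf 41}, 607 (1983).
\bibitem{Ha05} T. C. Hales, Ann. Math. {\bf 162}, 1065 (2005).
\bibitem{Ro58} C. A. Rogers, Proc. London Math. Soc. (3) {\bf 8}, 609 (1958).
\bibitem{Du09} M. Dutour Sikiri\'c, A. Sch\"urmann and F. Vallentin, Math. Comp. {\bf 78}, 1713 (2009); arXiv:0804.0036.
\bibitem{Po24} D. Pook-Kolb, E. Agrell and B. Allen, {\it Parametric lattices are better quantizers in dimensions 13 and 14}, arXiv:2411.19250.
\bibitem{Po23} D. Pook-Kolb, E. Agrell and B. Allen, {\it The Voronoi region of the Barnes--Wall lattice $\Lambda_{16}$}, arXiv:2301.06092.
\end{thebibliography}

\end{document}
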